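\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\llbracket #1\rrbracket}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with Weight and Gradient Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) on mobile hardware often combines local training, low-precision weights and quantized uploads. The service delay efficient FL (SDEFL) scheme of Chen et al.\ tunes all three through a non-convex convergence bound. We give a short, self-contained proof of this bound. One number per device and round, the root-mean-square radius of the local trajectory, controls both the drift between devices and the upload error. It satisfies a linear inequality, and one use of the Cauchy--Schwarz inequality closes the argument. The statement itself needs care. When the error floor caused by weight rounding is positive, we obtain the printed inequality, with its constants, for every sufficiently large number of iterations. When the floor is zero, the printed inequality is false, because two terms lack a factor $N$, the number of devices. With this factor restored, we prove the bound with smaller constants under explicit step-size conditions.
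\end{abstract}

\section{Introduction}
Federated learning (FL) lets many devices train one model while their data stay local~\cite{mcmahan}. Its cost can be lowered by taking several local steps between aggregations, by quantizing the uploaded updates~\cite{qsgd}, and by keeping the weights in low precision~\cite{li}. Each technique makes training cheaper and also perturbs it. Chen et al.\ in~\cite{chen} combined the three in their service delay efficient FL (SDEFL) scheme. Their main theorem~\cite[Theorem~1]{chen} bounds the joint effect on convergence and supplies the constraint of their delay minimization problem.

The proof in~\cite{chen} has four lemmas. One is quoted from~\cite{li}, and another extends an estimate of~\cite{jiang}. It tracks two coupled error sequences, one for the drift between devices and one for the uploads. It solves a recursion for the first, substitutes the result into the second, and then renormalizes the descent inequality. For local stochastic gradient descent (SGD) without quantization, a much shorter proof is known~\cite{yu}. That proof bounds the drift by the second moment of the gradients, so it does not give the dependence on variance and data heterogeneity that the SDEFL bound asserts.

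We observe that both errors are governed by how far a device moves during one round. In the root-mean-square norm, the largest such distance is bounded directly by the triangle inequality. Drift then acts as a small addition to the quantization variance of the uploads and needs no analysis of its own. Our contributions are the following.
\begin{itemize}
\item We prove the SDEFL bound from one radius estimate and one descent computation. No recursion is unrolled, and no lemma is imported.
\item We recover the printed inequality for all large iteration counts whenever its error floor is positive. We also give a corrected non-asymptotic version, in which the variance term no longer grows with the number of local steps.
\item We show by three one-dimensional examples why the statement in~\cite{chen} needs qualification. They concern the factor $N$, the step size, and the meaning of weight quantization.
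\end{itemize}

Section~\ref{sec:model} describes the algorithm, and Section~\ref{sec:conv} states the theorem. Section~\ref{sec:ex} contains the examples. Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:con} concludes. The complete proof is in the Appendix.

\section{Federated Learning with Quantized Weights and Gradients}\label{sec:model}

\subsection{FL Framework}
There are $N$ devices with losses $F_n:\mathbb{R}^d\to\mathbb{R}$ and weights $p_n\ge0$ that sum to one. The objective is $F=\sum_n p_nF_n$. Training consists of $K$ iterations, grouped into rounds of length $H$, so $K$ is a multiple of $H$. All devices start at a common point $\bw^0$. At iteration $k$, device $n$ draws a stochastic gradient $\nabla\widetilde f_n$ from a mini-batch of size $M$ and computes
\begin{equation}
\bu_n^{k+1}=Q_{w,n}\big(\bw_n^k-\eta\nabla\widetilde f_n(\bw_n^k)\big).
\end{equation}
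Write $\bw^k=\sum_np_n\bw_n^k$. In the round that starts at iteration $s$, the models are updated by
\begin{equation}
\bw_n^{k+1}=
\begin{cases}
\bu_n^{k+1}, & k+1<s+H,\\[2pt]
\bw^s-\sum_{m=1}^N p_mQ_{g,m}(\bw^s-\bu_m^{s+H}), & k+1=s+H.
\end{cases}
\end{equation}
Every mini-batch and every call of a quantizer uses fresh independent randomness. The norm $\norm{\cdot}$ is Euclidean.

\subsection{Quantization Schemes}
\begin{definition}[Gradient quantization]\label{def:g}
For every $\by\in\mathbb{R}^d$, we have $\E\,Q_{g,n}(\by)=\by$ and $\E\norm{Q_{g,n}(\by)-\by}^2\le\delta_{g,n}\norm{\by}^2$.
\end{definition}

\begin{definition}[Weight quantization~\cite{li}]\label{def:w}
The map $Q_{w,n}$ is stochastic rounding on a grid of spacing $\delta_{w,n}$ that contains the current weights $\bw_n^k$. Each coordinate is sent to one of its two neighboring grid points, with the probabilities that preserve its mean. If $\delta_{w,n}=0$, there is no rounding.
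\end{definition}

Chen et al.\ introduce both quantizers through Definition~\ref{def:g}. For the weights, however, their proof uses the error bound that Li et al.\ in~\cite{li} obtained in the setting of Definition~\ref{def:w}. We rederive that bound in~\eqref{eq:round}. Apart from it, we use only that $Q_{w,n}$ is unbiased. Our theorem therefore holds for every weight quantizer that satisfies these two premises of~\cite{chen}. Section~\ref{sec:ex3} shows that Definition~\ref{def:g} alone is not enough for the weights.

\section{Convergence Analysis of SDEFL}\label{sec:conv}
We use the three assumptions of~\cite{chen}. Each is understood to hold for every device $n$ and every $\bw\in\mathbb{R}^d$.

\begin{assumption}\label{as:1}
$F_n$ is differentiable, and $\nabla F_n$ is $L$-Lipschitz with $L>0$.
\end{assumption}
\begin{assumption}\label{as:2}
$\E\nabla\widetilde f_n(\bw)=\nabla F_n(\bw)$, $\ \E\norm{\nabla\widetilde f_n(\bw)-\nabla F_n(\bw)}^2\le\sigma^2/M$, and $\E\norm{\nabla\widetilde f_n(\bw)}^2\le\tau^2$.
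\end{assumption}
\begin{assumption}\label{as:3}
$\norm{\nabla F_n(\bw)-\nabla F(\bw)}\le G$.
\end{assumption}

Let $\bar p=\sum_np_n^2$ and $\bar\delta_g=\sum_np_n^2\delta_{g,n}$. The average squared gradient, the expected decrease and the error floor are
\[
A_K=\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla F(\bw^k)}^2,\quad
D_K=\E[F(\bw^0)-F(\bw^K)],\quad
W=L\sqrt d\,\tau\sum_{n}p_n^2(\delta_{g,n}+1)\delta_{w,n}.
\]
For $c>0$, put
\begin{equation}
B_K(c)=\frac{4D_K}{\sqrt{MNK}}+c\,\frac{2L\sigma^2(2H\bar\delta_g+\bar p)}{\sqrt{MNK}}+c\,\frac{12MLH\bar\delta_gG^2}{\sqrt{MNK}}+2W .
\end{equation}
The inequality printed in~\cite[Theorem~1]{chen} is $A_K\le B_K(1)$. Its statement gives no lower bound on $K$, but its proof requires a small step size, that is, a large $K$.

\begin{theorem}[Convergence of SDEFL]\label{thm}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $\eta=\sqrt{MN/K}$ and $\theta=\eta LH$.
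\begin{enumerate}
\item[(a)] If $K$ is large enough that
\begin{equation}\label{eq:cond}
\theta(10+24\bar\delta_g)\le1,\qquad 10\theta\le\bar\delta_g,\qquad
10\theta\sum_np_n\delta_{w,n}\le\sum_np_n^2(\delta_{g,n}+1)\delta_{w,n},
\end{equation}
then
\begin{equation}\label{eq:main}
A_K\le\frac{2D_K}{\sqrt{MNK}}+\frac{NL\sigma^2(2\bar\delta_g+\bar p)}{\sqrt{MNK}}+\frac{6NMLH\bar\delta_gG^2}{\sqrt{MNK}}+2W .
\end{equation}
In particular, $A_K\le B_K(N)$ if $D_K\ge0$ or $W=0$.
\item[(b)] If $W>0$ and all data other than $K$ and $\eta$ are fixed, then $A_K\le B_K(1)$ for all sufficiently large $K$, whatever the sign of $D_K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

Part~(b) is the printed inequality. The case $W=0$ that it leaves out is false, and part~(a) gives the correction. As in~\cite{chen}, the step-size conditions need $\bar\delta_g>0$, and they then hold for all large $K$. So for $\bar\delta_g>0$ the two parts give $A_K\le B_K(N)$ for all large $K$, with no condition on $W$ or $D_K$. The last step of the proof in~\cite{chen} tacitly takes $D_K\ge0$.

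The first condition in~\eqref{eq:cond} matches those of~\cite{chen} up to constants. The second is necessary up to a constant, by Section~\ref{sec:ex2}. The third pays for the drift caused by rounding, a term that is dropped in the last step of~\cite{chen}. We do not claim that it is necessary. It follows from the second when all $\delta_{w,n}$ are equal, and it always holds if $10\theta\le\min_np_n$. Lemma~\ref{lem:descent} gives a bound that needs neither of the last two conditions and also covers $\bar\delta_g=0$. Finally, the $\sigma^2$ term in~\eqref{eq:main} has no factor $H$, because we count the upload error only once per round.

\section{Evaluation of the Bound on Examples}\label{sec:ex}
The examples below explain the form of Theorem~\ref{thm} and are not used in its proof. In all of them, $d=M=L=1$ and $p_n=1/N$. Uploads are exact, which Definition~\ref{def:g} allows with $\delta_{g,n}=1$, so $\bar\delta_g=\bar p=1/N$. Let $h$ be the Huber function, with $h(0)=0$ and $h'(w)=\max\{-1,\min\{w,1\}\}$. Random signs are uniform and independent. The step-size requirements in the proof of~\cite{chen} are all met when
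\begin{equation}\label{eq:old}
3\theta^2<1,\qquad12\theta\bar\delta_g\le1,\qquad\theta\bar p(1+3\theta)\le(1-3\theta^2)\bar\delta_g .
\end{equation}
In our examples this is the case for all large $K$.

\subsection{Impacts of the Number of Devices}
Take $H=1$, $F_n=h$, $w^0=0$, no rounding, and stochastic gradients $h'(w)\pm1$. Then $\sigma=1$, $\tau=2$, $G=W=0$ and $D_K\le0$. For $\eta\le1$, the iterates stay in $[-1,1]$ and satisfy $w^{k+1}=(1-\eta)w^k-\eta\varepsilon^k$, where $\varepsilon^k$ is the mean of $N$ random signs. Hence, as $K\to\infty$,
\[
\E(w^k)^2=\frac{\eta\,\big(1-(1-\eta)^{2k}\big)}{N(2-\eta)},\qquad
A_K\sim\frac{1}{2\sqrt{NK}},\qquad
B_K(c)\le\frac{6c}{N\sqrt{NK}} .
\]
Thus $A_K\le B_K(c)$ for large $K$ requires $c\ge N/12$, and the printed inequality fails for $N\ge13$. The factor is lost in the final substitution of~\cite{chen}, since $\eta/M=N/\sqrt{MNK}$. For a fixed $K$, the failure persists by continuity for small $\delta_{w,n}>0$. The threshold in Theorem~\ref{thm}(b) must therefore depend on the grid spacings.

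\subsection{Impacts of Data Heterogeneity}\label{sec:ex2}
We adapt the drift example of~\cite{scaffold}. Take $H=2$, $N$ even, exact gradients and no rounding. Half of the devices have $F_n(w)=h(w)+w$, and the others have $F_n(w)=-w$. Then $F=h/2$, $G=3/2$, $\tau=2$ and $\sigma=W=0$. Let $\eta\le1/10$ and $w^0=\eta/(2-\eta)$. Direct substitution gives $w^1=\eta/2$ and $w^2=w^0$. Therefore
\[
D_K=0,\qquad A_K\ge\eta^2/16,\qquad B_K(N)=54\eta\bar\delta_g ,
\]
and $A_K\le B_K(N)$ forces $\theta\le1728\,\bar\delta_g$. For $K=100N$ and $N>8640$, the conditions~\eqref{eq:old} hold, yet $A_K>B_K(N)\ge B_K(1)$. The cause is that~\cite[Lemma~2]{chen} applies Jensen's inequality with the weights $p_n^2$ in place of $p_n$.

\subsection{Impacts of the Weight Quantizer}\label{sec:ex3}
Take $N=H=1$, $F(w)=h(w-20)$, $w^0=20$ and exact gradients, so that $\sigma=G=0$, $\tau=1$ and $D_K\le0$. The map $Q_w(y)=(1\pm\frac1{10})y$ satisfies the conditions of Definition~\ref{def:g} with $\delta_w=1/100$, which would give $B_K(1)\le1/25$. At most one of $0.9y$ and $1.1y$ lies in $(19,21)$. So $|F'(w^k)|=1$ with probability at least $1/2$ for each $k\ge1$, and $A_K\ge1/4$ for every $K\ge2$.

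\section{Related Work}\label{sec:rel}
Several analyses of local SGD follow the averaged model. Stich in~\cite{stich} did so for strongly convex losses, and Yu et al.\ in~\cite{yu} for non-convex ones. Our descent computation starts from the same polarization identity as~\cite{yu} and~\cite{chen}. Jiang and Agrawal in~\cite{jiang} bounded the drift in terms of $G$ through an inequality that has the drift on both sides. Karimireddy et al.\ in~\cite{scaffold} measured the drift from the start of the round and bounded it by unrolling a recursion. Lemma~\ref{lem:radius} combines these two ideas, taking a maximum over the round and postponing all squaring. Uniform root-mean-square bounds on local iterates also appear in~\cite{tov}, for a different algorithm. Absorbing error terms into the leftover negative term of the descent inequality is a known technique as well, see~\cite{coop}.

For quantized uploads, Reisizadeh et al.\ in~\cite{fedpaq} treated identically distributed data. Haddadpour et al.\ in~\cite{fedcom} sharpened those rates and added gradient tracking for heterogeneous data. Neither work rounds the weights. The rounding estimate~\eqref{eq:round} is due to Li et al.~\cite{li}. Low-precision local training was analyzed in~\cite{fwq} without a separate upload quantizer, and in~\cite{fp8} for convex losses. We know of no other proof of the bound of~\cite{chen}. Our contribution is to merge the drift and the upload error into the single sum in~\eqref{eq:oneround}, which is then removed in one step.

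\section{Conclusion and Future Work}\label{sec:con}
We have derived the SDEFL convergence bound from a single estimate on the radius of a round. The printed inequality holds for large $K$ when the error floor is positive, and it needs a factor $N$ otherwise. For fixed $N$, this factor can be absorbed into the fitted coefficients of the delay optimization in~\cite{chen}.

A natural extension concerns devices whose grid is fixed once and for all, so that the broadcast model may lie off it. The first step of a round may then violate~\eqref{eq:round}, and hence also~\cite[Lemma~1]{chen}, but its rounding variance is at most $d\delta_{w,n}^2/4$. Our two lemmas use only the total noise variance of a round. They remain valid if $Ld\delta_{w,n}^2/(4\eta H)$ is added to the quantity $\nu_n$ in~\eqref{eq:xi}. It would be useful to know when this extra term can be avoided.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{app}

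\subsection{Additional Notation}
For a random vector $X$, let $\rms{X}=(\E\norm{X}^2)^{1/2}$. This is a norm.

Let $\br_n^k$ be the rounding error after the step $\bz=-\eta\nabla\widetilde f_n(\bw_n^k)$. Since $\bw_n^k$ is on the grid, coordinate $i$ of $\bw_n^k+\bz$ is at a distance $t\le|z_i|$ from the nearest grid point. Its rounding variance is $t(\delta_{w,n}-t)\le\delta_{w,n}|z_i|$. Thus
\begin{equation}\label{eq:round}
\rms{\br_n^k}^2\le\delta_{w,n}\,\E\norm{\bz}_1\le\eta\sqrt d\,\tau\delta_{w,n}.
\end{equation}
We collect the sampling and rounding errors into one vector by writing $\bu_n^{k+1}=\bw_n^k-\eta\nabla F_n(\bw_n^k)+\bxi_n^k$. Given the past, the $\bxi_n^k$ have mean zero and are independent across devices. Unbiased rounding makes the two errors orthogonal, so
\begin{equation}\label{eq:xi}
\rms{\bxi_n^k}^2\le\frac{\eta\nu_n}{L},\qquad\text{where}\quad\nu_n=\frac{\eta L\sigma^2}{M}+L\sqrt d\,\tau\delta_{w,n}.
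\end{equation}
With $\theta=\eta LH$, define
\[
\kappa_n=p_n^2\delta_{g,n}+2\theta p_n,\qquad\kappa=\sum_n\kappa_n=\bar\delta_g+2\theta .
\]
For the round that starts at iteration $s$, define
\[
a=\rms{\nabla F(\bw^s)},\qquad R_n=\max_{s<k\le s+H}\rms{\bu_n^k-\bw^s}.
\]
These are finite by Assumption~\ref{as:2} and~\eqref{eq:xi}. The radius $R_n$ bounds the size of the update that device $n$ uploads. It also bounds $\rms{\bw_n^k-\bw^s}$ for $s\le k<s+H$.

\subsection{Key Lemmas}
The two lemmas do not use the particular choice $\eta=\sqrt{MN/K}$.

\begin{lemma}[Bounding the radius]\label{lem:radius}
In every round, $(1-\theta)LR_n\le\theta(a+G)+\sqrt{\theta\nu_n}$.
\end{lemma}
\begin{proof}
For $s<k\le s+H$, we have $\bu_n^k-\bw^s=\sum_{j=s}^{k-1}\big(\bxi_n^j-\eta\nabla F_n(\bw_n^j)\big)$. The $\bxi_n^j$ are orthogonal, and $\rms{\nabla F_n(\bw_n^j)}\le a+G+LR_n$ by Assumptions~\ref{as:1} and~\ref{as:3}. The triangle inequality gives
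\[
R_n\le\eta H(a+G+LR_n)+\sqrt{H\eta\nu_n/L}.
\]
Multiplying by $L$ proves the claim.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
If $\beta,\gamma>0$ satisfy $2\theta+4\theta\kappa+1/\beta+1/\gamma\le1$, then
\begin{equation}\label{eq:master}
A_K\le\frac{2D_K}{\eta K}+\beta\theta\kappa G^2+\sum_n(p_n^2+\gamma\kappa_n)\nu_n .
\end{equation}
\end{lemma}
\begin{proof}
Fix a round, and let $s\le k<s+H$. Put $\bg^k=\sum_np_n\nabla F_n(\bw_n^k)$ and write $\bw^{k+1}=\bw^k-\eta\bg^k+\bzeta^k$. The noise $\bzeta^k$ is $\sum_np_n\bxi_n^k$, minus the $p_n$-weighted upload errors in the last step of the round. All these terms have mean zero given the past and are mutually orthogonal. By~\eqref{eq:xi} and Definition~\ref{def:g},
\begin{equation}\label{eq:zeta}
\sum_{k=s}^{s+H-1}\rms{\bzeta^k}^2\le\sum_np_n^2\Big(\frac{H\eta\nu_n}{L}+\delta_{g,n}R_n^2\Big).
\end{equation}
For both $\by=\bw^s$ and $\by=\bw^k$, Jensen's inequality and Assumption~\ref{as:1} give
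\begin{equation}\label{eq:drift}
\rms{\bg^k-\nabla F(\by)}^2\le L^2\sum_np_n\rms{\bw_n^k-\by}^2\le L^2\sum_np_nR_n^2=:\Gamma .
\end{equation}
The second inequality holds for $\bw^s$ by the definition of $R_n$. It then holds for $\bw^k$, because the weighted mean minimizes the weighted sum of squared distances.

The case $\by=\bw^s$ yields $a^2\le2\rms{\bg^k}^2+2\Gamma$. Since $F$ is $L$-smooth and $\eta L\le\theta<1/2$,
\begin{align*}
\frac2\eta\E[F(\bw^k)-F(\bw^{k+1})]+\frac L\eta\rms{\bzeta^k}^2
&\ge2\,\E\langle\nabla F(\bw^k),\bg^k\rangle-\eta L\rms{\bg^k}^2\\
&=\rms{\nabla F(\bw^k)}^2+(1-\eta L)\rms{\bg^k}^2-\rms{\bg^k-\nabla F(\bw^k)}^2\\
&\ge\rms{\nabla F(\bw^k)}^2+\frac{a^2}{4}-2\Gamma .
\end{align*}
Average over the round and insert~\eqref{eq:zeta}. The drift and the upload error merge into one sum:
\begin{equation}\label{eq:oneround}
\frac1H\sum_{k=s}^{s+H-1}\rms{\nabla F(\bw^k)}^2+\frac{a^2}4
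\le\frac{2\,\E[F(\bw^s)-F(\bw^{s+H})]}{\eta H}+\sum_np_n^2\nu_n+\sum_n\kappa_n\frac{(LR_n)^2}{\theta}.
\end{equation}
By Lemma~\ref{lem:radius} and the Cauchy--Schwarz inequality,
\[
(1-\theta)^2\frac{(LR_n)^2}{\theta}\le\big(\sqrt\theta\,a+\sqrt\theta\,G+\sqrt{\nu_n}\big)^2
\le\Big(4\theta\kappa+\frac1\beta+\frac1\gamma\Big)\Big(\frac{a^2}{4\kappa}+\beta\theta G^2+\gamma\nu_n\Big).
\]
The first factor on the right is at most $1-2\theta\le(1-\theta)^2$. So the last sum in~\eqref{eq:oneround} is at most $a^2/4+\beta\theta\kappa G^2+\gamma\sum_n\kappa_n\nu_n$. The terms $a^2/4$ cancel, and averaging over the $K/H$ rounds gives~\eqref{eq:master}.
\end{proof}

\subsection{Main Results}
\emph{Part (a).} Take $\beta=5$ and $\gamma=5/3$. The second condition in~\eqref{eq:cond} gives $\kappa\le6\bar\delta_g/5$. The first then gives $2\theta+4\theta\kappa\le1/5$, so Lemma~\ref{lem:descent} applies. Since $\beta\kappa\le6\bar\delta_g$ and $\gamma\kappa\le2\bar\delta_g$,
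\[
A_K\le\frac{2D_K}{\eta K}+\frac{\eta L\sigma^2}{M}(2\bar\delta_g+\bar p)+6\theta\bar\delta_gG^2+\frac53W+\frac{10}3\theta L\sqrt d\,\tau\sum_np_n\delta_{w,n}.
\]
By the third condition, the last term is at most $W/3$. Substituting $\eta K=\sqrt{MNK}$ and $\eta=MN/\sqrt{MNK}$ gives~\eqref{eq:main}. If $D_K\ge0$, the right side of~\eqref{eq:main} is at most $B_K(N)$. If $W=0$, it is at most $B_K(N)/2$, so $A_K\le2A_K\le B_K(N)$.

\emph{Part (b).} Put $Y_K=2D_K/(\eta K)+W$, so that $B_K(1)\ge2Y_K$. Fix $\gamma>1$ and $\beta>0$ with $1/\beta+1/\gamma<1$. As $K\to\infty$ we have $\theta\to0$, so Lemma~\ref{lem:descent} eventually applies, and the sum of the last two terms of~\eqref{eq:master} tends to a limit of at most $\gamma W$. Since $\gamma>1$ is arbitrary,
\begin{equation}\label{eq:asym}
A_K\le Y_K+o(1).
\end{equation}
It now suffices to show that $\liminf Y_K>0$, since then $A_K\le2Y_K$ for all large $K$. This is immediate if $D_K\ge0$ for all large $K$.

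In general, suppose that $\liminf Y_K\le0$, and pass to a subsequence that attains it. Then $A_K\to0$ by~\eqref{eq:asym}. Assumption~\ref{as:2} gives $\norm{\nabla F}\le\tau$ everywhere. Hence $a\le\tau$, and Lemma~\ref{lem:radius} gives $R_n^2=O(\eta)$ uniformly over the rounds. By~\eqref{eq:zeta}, \eqref{eq:drift} and $\eta K\to\infty$,
\[
\rms{\bw^K-\bw^0}\le\eta\sum_{k<K}\rms{\bg^k}+\Big(\sum_{k<K}\rms{\bzeta^k}^2\Big)^{1/2}
\le\eta K\big(\sqrt{A_K}+O(\sqrt\eta)\big)+O\big(\sqrt{\eta K}\big)=o(\eta K).
\]
Thus $|D_K|\le\tau\rms{\bw^K-\bw^0}=o(\eta K)$, and $Y_K\to W>0$ along the subsequence. This contradiction proves part~(b). \hfill$\square$

\end{document}
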